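\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{Limits of the adiabatic expansion for escape rates\\
of periodically driven Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The escape rate of a slowly driven Ornstein--Uhlenbeck process with an absorbing threshold is commonly approximated by the rate of the frozen process. We determine the order of accuracy that non-adiabatic corrections can reach. For every fixed noise strength and every drive that is a non-constant trigonometric polynomial, the series of corrections diverges factorially at almost every phase of the drive. For small $\eps$, its best truncation has an error between $e^{-C/\eps}$ and $e^{-c/\eps}$. Here the error is maximized over the frequencies up to $\eps$ and over any given compact set of phases of positive measure. The lower bound also holds for every rate formula that is holomorphic in the frequency, and bounded by $e^{1/\eps}$, in the disc of radius $\eps$. For sinusoidal driving the same results hold for the period-averaged rate, with the maximal barrier height in place of the phase. The constants $c$ and $C$ depend on the parameters and are not determined.
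\end{abstract}

\section{Introduction}

As long as its parameters are constant, the escape of an Ornstein--Uhlenbeck process over a threshold can be expressed through parabolic cylinder functions. Once a periodic force is added, one has to rely on approximations. The best known application is the leaky integrate-and-fire neuron. In dimensionless units its membrane potential obeys
\begin{equation}\label{langevin}
 \dot x(t)=-x(t)+f(\omega t+\phi)+\sqrt{2D}\,\xi(t),
\end{equation}
where $\xi$ is Gaussian white noise, and the neuron fires when $x=1$. Throughout, $D>0$ is fixed and $f$ is a non-constant real trigonometric polynomial, for example $f(\theta)=A\cos\theta$. We use the phase $\theta=\omega t+\phi$ and the scaled distance $y=(1-x)/\sqrt D$ from the threshold. The density of the surviving trajectories then solves the Fokker--Planck equation
\begin{equation}\label{fp}
 \omega\,\partial_\theta\rho=\partial_y^2\rho+\partial_y\bigl[(y-B(\theta))\rho\bigr],
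 \qquad B(\theta)=\frac{1-f(\theta)}{\sqrt D},
\end{equation}
on $y>0$, with $\rho=0$ at $y=0$. For subthreshold driving, $B^2/2$ is the barrier height in units of $D$.

Schindler, Talkner and H\"anggi \cite{STH}, building on \cite{T99,TL}, replace the first Floquet function of \eqref{fp} by the lowest instantaneous eigenfunction. The escape rate then becomes the rate of the frozen process, for which they give a closed formula valid at high barriers. Their numerical tests reveal a systematic error, which they attribute to the neglected non-adiabatic corrections. They also find that much of this error cancels when the rate is integrated over time. Our objective is to find out how far the scheme can be improved by including the corrections, and whether time integration lifts its limitations.

Other approximations of driven escape rates rest on weak noise \cite{LRH} or on level-crossing statistics \cite{Schw}. For adiabatic expansions with analytic generators and a spectral gap, exponentially small \emph{upper} bounds on the error are well known \cite{Nenciu,Joye07}. Bounds from below are more delicate. Following Berry \cite{Berry}, the late terms have been determined for two-level Hamiltonians under assumptions on the nearest complex singularities \cite{HJ,BT}. Transition amplitudes between finitely many levels are known when suitable dissipative paths exist in the complex time plane \cite{JKP,Joye97}. Moreover, a local series may diverge although the corresponding transition amplitude vanishes \cite{Bha}, so that integrated quantities need an argument of their own. None of these lower bounds covers \eqref{fp}, which has infinitely many levels and infinitely many complex level crossings.

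We show that the best truncation error for frequencies up to $\eps$ is $\exp(-\Theta(1/\eps))$. For the instantaneous rate, the error is maximized over a set of phases. For the mean rate under sinusoidal driving, it is maximized over a set of barrier heights. No condition on the amplitude, the noise strength or the Stokes lines is needed. As in \cite{HP,JKP}, we follow an eigenvalue around a branch point and use that the exact solution is single-valued. In place of dissipative paths we use the two-constants theorem, which allows any path and any branch point. For the mean rate we continue in the barrier height and compare with a Fredholm determinant.

\section{Reduction to an adiabatic series}

The substitution $\rho=e^{-y^2/4}u$ turns \eqref{fp} into
\begin{equation}\label{evol}
 \omega\,\partial_\theta u=-H(B(\theta))\,u,\qquad H(b)=H_0+bV,
\end{equation}
with $H_0=-\partial_y^2+y^2/4-1/2$ and $V=\partial_y-y/2$. We work in $Y=L^2(0,\infty)$. With the Dirichlet condition, $H_0$ is self-adjoint and has the eigenvalues $1,3,5,\dots$. Let $Y_2$ be its domain with the graph norm. Integration by parts gives
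\begin{equation}\label{V}
 \|Vu\|^2=\langle u,(H_0+1)u\rangle .
\end{equation}
Hence $H(b)$, $b\in\mathbb C$, is an entire family with domain $Y_2$ and compact resolvent \cite{Kato}. Since $\|Ve^{-tH_0}\|=O(t^{-1/2})$, the expansion of the evolution in powers of $V$ converges for all complex drives. The map $U$ that advances \eqref{evol} by one period $T=2\pi/\omega$ is therefore compact and entire in the Fourier coefficients of $B$. The total probability is the bounded functional
\[
 \ell(u)=\int_0^\infty e^{-y^2/4}u(y)\,dy .
\]

For a real drive, $U$ is positivity improving. By the Krein--Rutman theorem it has an algebraically simple, dominant eigenvalue $e^{-\Lambda T}$ with a positive eigenfunction. Let $u(\theta)$ be the corresponding solution of \eqref{evol} and put $P=\ell(u)$, normalized by $P(0)=1$. The exact long-time escape rate and its mean are
\begin{equation}\label{rate}
 \kappa(\theta,\omega)=-\omega\,\frac{P'(\theta)}{P(\theta)},\qquad
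 \Lambda(\omega)=\frac1{2\pi}\int_0^{2\pi}\kappa(\theta,\omega)\,d\theta ,
\end{equation}
where a prime denotes $\partial_\theta$. The first Floquet eigenvalue of \cite{STH} is $\mu_1=-\Lambda$. The function $v=u/P$ is periodic and satisfies
\begin{equation}\label{norm}
 \omega v'+\bigl(H(B)-\kappa\bigr)v=0,\qquad \ell(v)=1 .
\end{equation}

We next freeze the drive at a value $b\in\mathbb C$. Up to a factor, the only square integrable solution of the differential equation $H(b)u=\nu u$ is
\[
 u=e^{y^2/4-(y-b)^2/4}\,\D_\nu(y-b),
\]
where $\D_\nu$ is the parabolic cylinder function. The eigenvalues are thus the zeros of $\nu\mapsto\D_\nu(-b)$. A generalized eigenfunction would equal $\partial_\nu u$ plus a multiple of $u$, so a simple zero is an algebraically simple eigenvalue. For real $b$ the zeros are the Dirichlet eigenvalues of $-\partial_z^2+z^2/4-1/2$ on $(-b,\infty)$. They are therefore positive and simple. The smallest one, $\nu_1(b)$, is the frozen rate.

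We call an analytic continuation of $\nu_1$ \emph{regular} where it remains a simple zero. Integration of the eigenvalue equation gives $\nu\,\ell(u)=\partial_yu(0)\ne0$. Along a regular continuation we can therefore normalize the eigenfunction $\psi(b)$ by $\ell(\psi)=1$, and it is holomorphic in $b$.

Now insert $v=\sum\omega^nv_n$ and $\kappa=\sum\omega^n\kappa_n$ into \eqref{norm}. The lowest order is the adiabatic approximation, $v_0=\psi(B)$ and $\kappa_0=\nu_1(B)$. The corrections satisfy $\ell(v_n)=0$ and
\begin{equation}\label{rec}
 (H-\nu_1)v_n-\kappa_n\psi=-v_{n-1}'+\sum_{j=1}^{n-1}\kappa_jv_{n-j},\qquad n\ge1 .
\end{equation}
Since $\nu_1$ is algebraically simple and $\ell(\psi)=1$, the left side is an isomorphism from $Z=(Y_2\cap\ker\ell)\times\mathbb C$ onto $Y$. Hence $X_n=(v_n,\kappa_n)$ is uniquely determined by the drive near $\theta$ and by the branch of $\nu_1$. We denote the period average of $\kappa_n$ by $\Lambda_n$. For any series $\sum\omega^nF_n$ we write
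\[
 F^{[N]}=\sum_{n<N}\omega^nF_n .
\]
For an even drive, \eqref{rec} gives $\kappa_n(-\theta)=(-1)^n\kappa_n(\theta)$. All odd orders then drop out of the mean rate, in line with the cancellation observed in \cite{STH}.

The next two estimates are of a standard type, cf.\ \cite{Nenciu,Joye07,CRSS}. We prove them because we need complex frequencies, with a constant $K$ that does not depend on their argument. From now on, $c$ and $C$ denote positive constants that are independent of $\omega$, $\eps$ and $N$ and may change from line to line.

\begin{lemma}\label{gevrey}
Let a branch of $\nu_1(B(\theta))$ be regular near a closed disc of the complex $\theta$-plane. Then the $X_n$ are holomorphic there. On the concentric disc of half the radius, $\|X_n\|\le(K_0n)^n$ for $n\ge1$. The constant $K_0$ is uniform over compact families of such drives and branches.
\end{lemma}

\begin{proof}
We use Nagumo's norms. Let $d(\theta)$ be the distance to the boundary of the disc, and put $a_n=\sup d^n\|X_n\|$. Cauchy's estimate on a circle of radius $d/n$ gives $d^n\|v_{n-1}'\|\le ena_{n-1}$. If $M$ bounds the inverse of the left side of \eqref{rec}, then
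\[
 a_n\le M\Bigl(ena_{n-1}+\sum_{j=1}^{n-1}a_ja_{n-j}\Bigr).
\]
Thus $a_n/n!$ is at most the $n$-th Taylor coefficient of the solution $g(t)$ of $g=M\bigl(et(a_0+g)+g^2\bigr)$ with $g(0)=0$. This solution is holomorphic near $t=0$ by the implicit function theorem.
\end{proof}

Wherever the bound of the lemma holds, we have for $K_0N|\omega|\le\frac12$
\begin{equation}\label{close}
 \sum_{1\le n<N}\|\omega^nX_n\|\le K_0|\omega|\sum_{n\ge1}n2^{1-n}=4K_0|\omega| .
\end{equation}

\begin{proposition}\label{upper}
There is a constant $K$ with the following property. For each $\alpha<\pi/2$ there are $r_\alpha,C_\alpha>0$ such that $\kappa(\theta,\cdot)$ extends holomorphically to $|\arg\omega|\le\alpha$, $0<|\omega|\le r_\alpha$, and
\begin{equation}\label{rem}
 \sup_{\theta\in\mathbb R}|\kappa-\kappa^{[N]}|\le C_\alpha(KN|\omega|)^N
 \qquad\text{for all }N\ge1 .
\end{equation}
The constants are uniform over bounded sets of real drives $B$ of bounded degree.
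\end{proposition}

\begin{proof}
For real $\theta$ and $|\Re z|\le|z|\sin\alpha$, consider the map $S(\theta,z):Z\to Y$ given by
\[
 S(\theta,z)(w,k)=(z+H-\nu_1)w-k\psi .
\]
It is invertible for $z=0$. For $z\ne0$ the resolvent $R=(z+H-\nu_1)^{-1}$ exists, because the spectrum of $H$ is real, and
\[
 S^{-1}g=\bigl(Rg-\ell(Rg)\psi,\;-z\,\ell(Rg)\bigr).
\]
By \eqref{V}, $\|V(z+H_0)^{-1}\|=O(|z|^{-1/2})$. A Neumann series shows that $R:Y\to Y_2$ and $zR:Y\to Y$ stay bounded as $|z|\to\infty$. Hence $S^{-1}$ is uniformly bounded. So are its first two $\theta$-derivatives, since $\partial_\theta S$ does not depend on $z$.

Let $\W(Y)$ and $\W(Z)$ be the spaces of periodic functions $g=\sum g_me^{im\theta}$ with the norm $\sum\|g_m\|$. On the elements of $\W(Z)$ with $w'\in\W(Y)$ define
\[
 \mathcal S(w,k)=\omega w'+(H-\nu_1)w-k\psi .
\]
The operator $\mathcal Qg=\sum_me^{im\theta}S(\theta,im\omega)^{-1}g_m$ is uniformly bounded from $\W(Y)$ to $\W(Z)$ and holomorphic in $\omega$. It satisfies $\mathcal S\mathcal Q=1+O(\omega)$, where the error comes from $\omega\,\partial_\theta S^{-1}$. For small $\omega$, therefore, $\mathcal S$ has a uniformly bounded right inverse. This holds uniformly for the drives $sB$, $0\le s\le1$. At $s=0$, $\mathcal Q$ is a two-sided inverse. The index of a continuous family of surjective operators is constant, so $\mathcal S$ is invertible for all $s$.

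With $v=\psi+w$ and $\kappa=\nu_1+k$, equation \eqref{norm} reads
\begin{equation}\label{fix}
 \mathcal S(w,k)=-\omega v_0'+kw .
\end{equation}
The contraction principle gives a solution $X=(w,k)=O(\omega)$ that is holomorphic in $\omega$ and continuous in $s$. For real $\omega$ it yields the eigenvalue $\exp(-\omega^{-1}\int_0^{2\pi}\kappa\,d\theta)$ of $U$. At $s=0$ this is the dominant eigenvalue. The dominant eigenvalue is simple and isolated for every $s$, so the set of $s$ where the two agree is open and closed. The constructed $\kappa$ is thus the rate \eqref{rate}.

Lemma~\ref{gevrey}, applied along the real axis, gives a constant $K_1$ independent of $\alpha$ with $\|X_n\|_\W+\|v_{n-1}'\|_\W\le(K_1n)^n$. Put $t=K_1N|\omega|$ and $\tilde X=\sum_{1\le n<N}\omega^nX_n$. If $t\le\frac12$, then $\|\tilde X\|_\W\le4K_1|\omega|$, and $\tilde X$ solves \eqref{fix} up to the residual
\[
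 \omega^Nv_{N-1}'-\sum_{1\le i,j<N,\ i+j\ge N}\omega^{i+j}\kappa_iv_j .
\]
Its norm is at most $3Nt^N$. We subtract the two equations and absorb the difference of the quadratic terms, which is $O(\omega)\|X-\tilde X\|_\W$. This gives $\|X-\tilde X\|_\W\le C_\alpha(2t)^N$. If $t>\frac12$, then
\[
 \|X-\tilde X\|_\W\le\|X\|_\W+N\max(1,t)^N\le C_\alpha(4t)^N .
\]
Hence \eqref{rem} holds with $K=4K_1$.
\end{proof}

\section{Error analysis}

We consider two quantities $F(\omega)$. Each is a function on a compact set $E\subset\mathbb R$ of positive Lebesgue measure, and $\|\cdot\|_E$ denotes the supremum over $E$.
\begin{itemize}
\item[(R)] \emph{The instantaneous rate.} Here $D>0$ and the non-constant real trigonometric polynomial $f$ are fixed, $E$ is a set of phases, and $F(\omega)=\kappa(\cdot,\omega)$.
\item[(M)] \emph{The mean rate.} Here $f=A\cos\theta$ with $A>0$. Instead of $A$ and $D$ we use the extreme values $p=(1-A)/\sqrt D$ and $q=(1+A)/\sqrt D$ of $B$. The value of $p$ is fixed, $E\subset(|p|,\infty)$ is a set of values of $q$, and $F(\omega)$ is $\Lambda$ as a function of $q$.
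\end{itemize}
The coefficients $F_n$ are $\kappa_n$ and $\Lambda_n$, respectively.

\begin{theorem}\label{main}
In either case there are constants $c,C,\eps_0>0$, depending on $E$ and on the fixed parameters, such that the following hold.
\begin{itemize}
\item[(a)] For $0<\omega\le\eps_0$ and $1\le N\le c/\omega$, we have $\|F-F^{[N]}\|_E\ge e^{-C/\omega}$.
\item[(b)] The series diverges factorially:
\[
 0<\limsup_{n\to\infty}\frac{\|F_n\|_E^{1/n}}{n}<\infty .
\]
\item[(c)] For $0<\eps\le\eps_0$,
\[
 e^{-C/\eps}\le\inf_{N\ge1}\ \sup_{0<\omega\le\eps}\|F-F^{[N]}\|_E\le e^{-c/\eps}.
\]
\item[(d)] Let $0<\eps\le\eps_0$. Let $G$ be any holomorphic map from the disc $|\omega|<\eps$ to the bounded functions on $E$, with $\|G\|_E\le e^{1/\eps}$. Then
\[
 \sup_{0<\omega<\eps}\|F-G\|_E\ge e^{-C/\eps}.
\]
\end{itemize}
\end{theorem}

The formula $G$ in (d) may be chosen anew for each $\eps$ and need not be related to the series.

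\begin{corollary}
In case {\rm(R)}, $\limsup|\kappa_n(\theta)|^{1/n}/n>0$ for almost every $\theta$. For sinusoidal driving, $\limsup|\Lambda_n|^{1/n}/n>0$ for every $p$ and almost every $q>|p|$, and hence for almost every pair $(A,D)$.
\end{corollary}

Indeed, otherwise Egorov's theorem would give a compact set of positive measure on which $|F_n|^{1/n}/n\to0$ uniformly, contrary to (b).

We first locate branch points of the frozen rate. We then prove (a), separately in the two cases, and finally deduce (b)--(d) from (a) and Proposition~\ref{upper}.

\begin{lemma}\label{branch}
For all large integers $k$ there is a simple, piecewise smooth arc $\gamma_k$ from a real point $a_k$ to a point $b_k$. Apart from $a_k$ it lies in $\Im b>0$, and $a_k\to\infty$, $|b_k|\to\infty$. The frozen rate continues regularly along $\gamma_k\setminus\{b_k\}$, and near $b_k$
\begin{equation}\label{sqrt}
 \nu_1(b)=g_0(b)+g_1(b)\sqrt{b-b_k},
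\end{equation}
with $g_0,g_1$ holomorphic and $g_1(b_k)\neq0$. Both branches are regular for $b\ne b_k$ near $b_k$.
\end{lemma}

\begin{proof}
We use two classical facts \cite[\S16.5]{WW}. The first is the connection formula
\[
 \D_\nu(-b)=e^{-i\pi\nu}\D_\nu(b)+\frac{\sqrt{2\pi}}{\Gamma(-\nu)}\,e^{-i\pi(\nu+1)/2}\,\D_{-\nu-1}(-ib).
\]
The second is that $\D_\nu(w)=w^\nu e^{-w^2/4}(1+O(w^{-2}))$ as $w\to\infty$ in $|\arg w|\le5\pi/8$, uniformly for bounded $\nu$. For $-\pi/8\le\arg b\le3\pi/8$ and $|\nu|\le\frac12$, the equation $\D_\nu(-b)=0$ therefore reads
\[
 \nu\,b^{-2\nu}\,\frac{e^{i\pi\nu}}{\Gamma(1-\nu)}\bigl(1+O(b^{-2})\bigr)=\frac{b\,e^{-b^2/2}}{\sqrt{2\pi}} .
\]
In the variables $s=2\nu\log b$ and $z=b^2/2-\log\bigl(\sqrt{2/\pi}\,b\log b\bigr)$ this becomes
\begin{equation}\label{lambert}
 s\,e^{-s}\bigl(1+o(1)\bigr)=e^{-z}.
\end{equation}
The $o(1)$ term is holomorphic and tends to zero as $|b|\to\infty$, uniformly in $|s|\le2$. For large $z$ with $-\pi/8<\arg z<5\pi/8$, the change of variable has a holomorphic inverse $b(z)\sim\sqrt{2z}$. It is real for real $z$ and has $\Im b>0$ for $\Im z>0$.

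Fix a small $\delta>0$. On $|s|=1$ we have $|se^{-s}|\ge e^{-1}$. By Rouch\'e's theorem, \eqref{lambert} has exactly one root in $|s|<1$, counted with multiplicity, when $|z|$ is large and $\Re z\ge1+\delta$. For real $z$ this root gives $\nu_1$, because all eigenvalues are then positive. It is therefore a regular continuation of $\nu_1$.

Now put $z=1+2\pi ik+\zeta$ with $|\zeta|\le3\delta$. As $k\to\infty$, \eqref{lambert} converges uniformly to $se^{1-s}=e^{-\zeta}$. For small $\delta$ the limit equation has exactly two roots in $|s-1|\le\frac12$, namely $s_\pm=1\pm\sqrt{2\zeta}+O(\zeta)$. Their sum and their squared difference are holomorphic in $\zeta$. The only zero of the squared difference is a simple one at $\zeta=0$. By the theorems of Rouch\'e and Hurwitz, these properties persist for large $k$, with the zero at a point $\zeta_k\to0$. At $\zeta=2\delta$ one of the two roots lies in $|s|<1$, and so it is the root found above. This gives \eqref{sqrt}. For $\gamma_k$ we take the image under $b(z)$ of the polygon with the vertices $2\pi k$, $2\pi k(1+i)$, $1+2\delta+2\pi ik$ and $1+\zeta_k+2\pi ik$.
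\end{proof}

We use the two-constants theorem \cite[\S4.3]{Ransford} in the following form. Let $\Omega\subset\mathbb C$ be a bounded domain and $Q\subset\Omega$ compact. Let $E\subset\Omega$ be a closed disc or a compact real set of positive measure. Then there is $\sigma>0$ such that, for every holomorphic $\Phi$ on $\Omega$ and $0\le\eta\le1$,
\begin{equation}\label{two}
 |\Phi|\le M\text{ on }\Omega,\quad|\Phi|\le\eta M\text{ on }E
 \quad\Longrightarrow\quad|\Phi|\le\eta^\sigma M\text{ on }Q .
\end{equation}
Applied repeatedly, it carries smallness along any fixed finite chain of overlapping domains. In both proofs of (a) we put $\eta=\|F-F^{[N]}\|_E$ and may assume $\eta\le1$.

\begin{proof}[Proof of {\rm(a)} for the instantaneous rate]
We first show that $P$ is entire and that
\begin{equation}\label{entire}
 |P(\theta)|\le e^{C/\omega}
\end{equation}
on each compact subset of $\mathbb C$, with $C$ depending on the subset. Write $u=e^{-\Lambda\theta/\omega}\sum u_me^{im\theta}$ and $B=\sum_{|j|\le d}B_je^{ij\theta}$. By the proof of Proposition~\ref{upper}, $\kappa$ and $\|v\|_{Y_2}$ are bounded for small $\omega$. Hence $\|u_m\|\le\|Vu_m\|\le e^{C/\omega}$. Equation \eqref{evol} gives
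\[
 (im\omega+H_0-\Lambda)u_m=-\sum_{|j|\le d}B_jVu_{m-j}.
\]
By \eqref{V}, for $|m|\omega\ge1$,
\[
 \|V(im\omega+H_0-\Lambda)^{-1}\|\le\sup_{\lambda\ge1}\frac{\sqrt{\lambda+1}}{|im\omega+\lambda-\Lambda|}\le\frac{C}{\sqrt{|m|\omega}} .
\]
For each $R>0$ there is thus a constant $C_R$ such that
\[
 \|Vu_m\|\le e^{-Rd}\max_{|j|\le d}\|Vu_{m-j}\|\qquad\text{for }|m|\ge C_R/\omega .
\]
Iteration yields $\|u_m\|\le e^{(C+RC_R)/\omega}e^{-R|m|}$ for all $m$, and \eqref{entire} follows.

The map $B:\mathbb C/2\pi\mathbb Z\to\mathbb C$ is a finite branched covering. Choose $k$ and a real $\theta_0$ such that neither $b_k$ nor $B(\theta_0)$ is one of its finitely many critical values. Go from $B(\theta_0)$ along the real axis to $a_k$ and then along $\gamma_k$, with small detours around critical values. This path lifts to a path from $\theta_0$ to a point $\theta_*$ with $B(\theta_*)=b_k$ and $B'(\theta_*)\neq0$. Stop it at a point $\theta_1$ shortly before $\theta_*$. A second path to $\theta_1$ is obtained by adding one turn around $\theta_*$. By \eqref{sqrt}, the two continuations of $\kappa_0$ differ on a small closed disc $Q$ around $\theta_1$ by at least a positive constant.

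Lemma~\ref{gevrey} holds with a single $K_0$ near a real interval containing $E$ and $\theta_0$, and on two finite chains of discs along the paths. Let $N\le1/(2K_0\omega)$ and consider
\[
 \Phi=\omega P'+\kappa^{[N]}P .
\]
This function continues along both chains. It is bounded there by $e^{C/\omega}$, by \eqref{close} and \eqref{entire}. On $E$ it equals $(\kappa^{[N]}-\kappa)P$ and is at most $\eta e^{C/\omega}$ in modulus. By \eqref{two}, both continuations $\Phi_\pm$ are bounded by $\eta^\sigma e^{C/\omega}$ on $Q$. Since $P$ is single-valued,
\[
 \Phi_+-\Phi_-=\bigl(\kappa^{[N]}_+-\kappa^{[N]}_-\bigr)P .
\]
By \eqref{close}, the bracket stays away from zero on $Q$ for small $\omega$. Hence $|P|\le\eta^\sigma e^{C/\omega}$ on $Q$. We apply \eqref{two} once more, to $P$ on a disc containing $Q$ and $0$. This gives $1=P(0)\le\eta^{\sigma'}e^{C/\omega}$ with a fixed $\sigma'>0$, which is (a).
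\end{proof}

For the mean rate there is no phase left in which to continue, so we continue in $q$. The square root singularity \eqref{sqrt} then produces a logarithmic one. By winding around it we reach values of $\Lambda_0$ that no Floquet exponent can take.

\begin{proof}[Proof of {\rm(a)} for the mean rate]
The drive is $B_q(\theta)=\frac{p+q}2-\frac{q-p}2\cos\theta$.

\emph{Continuation of the coefficients.} Let $\gamma$ be a simple, piecewise smooth arc that starts at $p$, runs along the real axis beyond $E$, and along which $\nu_1$ continues regularly. Let $\Omega\supset\gamma$ be a thin domain bounded by a smooth Jordan curve, such that $\nu_1$ is single-valued and regular near $\overline\Omega$. For $q\in\Omega$ and $b\notin\Omega$, let $r=\sqrt{(b-p)(b-q)}$ be the branch with $r\sim b$ at infinity. It is holomorphic in $q$.

For $q\in E$, the map $b=B_q(\theta)$ sends each half of the cylinder $\mathbb C/2\pi\mathbb Z$ conformally onto $\mathbb C\setminus[p,q]$. On one of the halves $B_q'=ir$, and there
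\begin{equation}\label{germ}
 B_q(\theta+\tau)=\tfrac{p+q}2+\bigl(b-\tfrac{p+q}2\bigr)\cos\tau+ir\sin\tau .
\end{equation}
For all $b\in\partial\Omega$ and $q\in\Omega$, let $\kappa_n[b,q]$ be the coefficient that \eqref{rec} assigns at $\tau=0$ to the drive on the right of \eqref{germ}. For $q\in E$, Cauchy's theorem moves the period average to the preimage of $\partial\Omega$, and we obtain
\begin{equation}\label{contour}
 \Lambda_n(q)=\frac1{2\pi i}\oint_{\partial\Omega}\kappa_n[b,q]\,\frac{db}{r}.
\end{equation}
The right side is holomorphic in $q\in\Omega$. Lemma~\ref{gevrey} applies uniformly to the drives \eqref{germ} on a small disc around $\tau=0$. On a fixed domain $\Omega'$ with $\gamma\subset\Omega'\Subset\Omega$ we thus have $|\Lambda_n|\le(K_0n)^n$ for some $K_0$. As in \eqref{close},
\begin{equation}\label{closeM}
 |\Lambda^{[N]}-\Lambda_0|\le4K_0\omega\quad\text{on }\Omega'\qquad\text{for }N\le1/(2K_0\omega).
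\end{equation}
For $n=0$ and $q\in\gamma$, we may shrink the contour in \eqref{contour} onto $\gamma$:
\begin{equation}\label{abel}
 \Lambda_0(q)=\frac1\pi\int_p^q\frac{\nu_1(b)\,db}{\sqrt{(b-p)(q-b)}} .
\end{equation}

\emph{Choice of the arc.} Fix $k$ with $a_k>\max E$. Take $\varrho$ so small that the disc $|b-b_k|\le3\varrho$ lies in $\Im b>0$ and \eqref{sqrt} holds in it, for all points of $\gamma_k$ that it contains. Let $\gamma$ follow the real axis and then $\gamma_k$, until it first meets the circle $|b-b_k|=\varrho$ at a point $b_k+w_1$. The rest of $\gamma$ will lie inside this circle. However we complete it, $\gamma$ and $\Omega$ can be taken inside a fixed disc $|q|<R_0$. Put
\[
 c_0=1+\tfrac12\max\bigl\{|B_q(\theta)|^2:\ |q|\le R_0,\ \theta\in\mathbb R\bigr\}.
\]

Let $q=b_k+w$, at first with $w$ on the radius from $w_1$ to $0$, and split the integral \eqref{abel} at $b_k+w_1$. The first part is holomorphic in $|w|<\varrho$. So is the contribution of $g_0$ to the second part, because it is $\sqrt{w-w_1}$ times a holomorphic function. In the contribution of $g_1$ we substitute $b=b_k+w\cosh^2t$. With $g(x)=g_1(b_k+x)/\bigl(\pi\sqrt{b_k+x-p}\,\bigr)$ it becomes
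\begin{equation}\label{log}
 \pm2iw\int_0^{t_1}g(w\cosh^2t)\cosh^2t\,dt ,
\end{equation}
where
\[
 t_1=\tfrac12\log\frac{w_1}{w}+\log\Bigl(1+\sqrt{1-w/w_1}\Bigr).
\]
For $0<|w|<\varrho$ we have $\Re t_1>0$. In the strip $0\le\Re t\le\Re t_1$,
\[
 |w\cosh^2t|\le|w|\bigl(|\cosh t_1|^2+1\bigr)<2\varrho .
\]
Hence \eqref{log} continues along every path in the punctured disc. One positive turn of $w$ lowers $t_1$ by $i\pi$. The integrand has the period $i\pi$, so each turn adds to $\Lambda_0$ the same single-valued function
\[
 \Pi(w)=\pm2w\int_0^\pi g(w\cos^2t)\cos^2t\,dt=\pm\pi g(0)\,w+O(w^2).
\]
Since $g(0)\neq0$, there is a point $w_*$ with $0<|w_*|<\varrho$ and $\Re\Pi(w_*)\ne0$. We complete $\gamma$ by a spiral of strictly decreasing radius that ends at $q_*=b_k+w_*$. The arc remains simple. With sufficiently many turns in the appropriate sense,
\begin{equation}\label{neg}
 \Re\Lambda_0(q_*)\le-c_0-2 .
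\end{equation}
This fixes $\gamma$, $\Omega$ and $\Omega'$ independently of $\omega$ and $N$.

\emph{Comparison with the Fredholm determinant.} For $|q|\le R_0$ and real $\theta$, \eqref{V} gives
\[
 \Re\langle u,H(B_q)u\rangle\ge\tfrac12\langle u,(H_0+1)u\rangle-c_0\|u\|^2 .
\]
The operator $\frac12(H_0+1)$ has the eigenvalues $1,2,3,\dots$. Consider the volume spanned by $n$ solutions of \eqref{evol}. By Liouville's formula \cite[Ch.~V]{Temam}, its logarithmic time derivative is minus the real part of the trace of $H$ on their span. This is at most $nc_0-n(n+1)/2$. The singular values of the period map $U(q)$ therefore satisfy
\[
 s_n\le(s_1\cdots s_n)^{1/n}\le e^{T(c_0-(n+1)/2)} .
\]
In particular $\|U(q)\|_1\le e^{c_0T}$ for $T\ge2$, and $U(q)$ is holomorphic in trace norm.

For a trace class operator $J$ one has $|\det(1-J)|\le\prod_n(1+s_n(J))$ and $|\det(1-J)-1|\le e^{\|J\|_1}-1$ \cite[Ch.~3]{Simon}. Hence
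\[
 \Delta(q,\lambda)=\det\bigl(1-e^{\lambda T}U(q)\bigr)
\]
is holomorphic, and it is bounded by $e^{C/\omega}$ for $\lambda$ in any fixed bounded set. By Cauchy's estimate the same bound holds for $\partial_\lambda\Delta$. For $q\in E$, $\Delta$ vanishes at the exact mean rate $\lambda=\Lambda$.

Let $N\le1/(2K_0\omega)$ and put $\Phi(q)=\Delta\bigl(q,\Lambda^{[N]}(q)\bigr)$. By \eqref{closeM}, $|\Phi|\le e^{C/\omega}$ on $\Omega'$. On $E$ we have $|\Phi|\le\eta e^{C/\omega}$. At $q_*$, \eqref{closeM} and \eqref{neg} give $\|e^{\Lambda^{[N]}T}U\|_1\le e^{-T}$ for small $\omega$, so that $|\Phi(q_*)|\ge\frac12$. By \eqref{two}, $\frac12\le\eta^\sigma e^{C/\omega}$, which is (a).
\end{proof}

Part (a) alone does not imply divergence, since a convergent series might miss $F$ by an exponentially small amount. The next lemma excludes this. It is a quantitative form of the Phragm\'en--Lindel\"of argument behind Watson's uniqueness theorem for asymptotic series \cite{Sokal}. Here it matters that $K$ in \eqref{rem} is independent of $\alpha$. From now on we treat both cases together and drop the index $E$ from the norm.

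\begin{lemma}\label{late}
There are $\delta>0$ and an integer $L$ such that, for every large $N$, some $n$ with $N\le n\le LN$ satisfies $\|F_n\|\ge(\delta n)^n$.
\end{lemma}

\begin{proof}
Let $c_1$ and $C_1$ be the constants in (a), and enlarge $K$ so that $K\ge1/c_1$. Choose $M>\max(1,8eKC_1)$ and define $\alpha<\pi/2$ by $\cos\alpha=1/M$. Choose $\chi$ with $1<\chi<\pi/(2\alpha)$, and an integer $L>2$ with $2^\chi L^{1-\chi}\le\frac12\cos\chi\alpha$. Put $\delta=Ke^{-L}$.

Suppose that $N$ is large and $\|F_j\|\le(\delta j)^j$ for all $N\le j\le LN$. Let $\omega=1/(eKN\zeta)$, with $\zeta$ in the region
\[
 1\le|\zeta|\le L,\qquad|\arg\zeta|\le\alpha ,
\]
and let $n=\lfloor N|\zeta|\rfloor$. By \eqref{rem}, $\|F-F^{[n]}\|\le C_\alpha e^{-n}$. For $N\le j<n$ we have $\|\omega^jF_j\|\le e^{-(L+1)j}$. For large $N$, the subharmonic function
\[
 h(\zeta)=\frac2N\log\|F-F^{[N]}\|
\]
therefore satisfies $h\le-|\zeta|$ in the whole region. Compare it with the harmonic function
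\[
 \tilde h(\zeta)=M\Bigl(1-\Re\zeta+\frac{L^{1-\chi}\Re\zeta^\chi}{\cos\chi\alpha}\Bigr).
\]
On both circular arcs $\tilde h\ge0$. On both rays $\tilde h\ge-M|\zeta|\cos\alpha=-|\zeta|$. The maximum principle gives $h(2)\le\tilde h(2)\le-M/2$. Thus $\|F-F^{[N]}\|\le e^{-MN/4}$ at $\omega=1/(2eKN)$. By (a), the same norm is at least $e^{-2eKC_1N}$. This contradicts the choice of $M$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}, {\rm(c)} and {\rm(d)}]
Part (b) follows from Lemmas~\ref{gevrey} and~\ref{late}. The upper bound in (c) is \eqref{rem} with $N=\lfloor1/(eK\eps)\rfloor$.

For the lower bounds we use that a polynomial $W=\sum W_n\omega^n$ of degree at most $m$ satisfies
\begin{equation}\label{bern}
 \|W_n\|\,r^n\le6^m\sup_{0<\omega\le r}\|W(\omega)\| .
\end{equation}
Indeed, the disc $|\omega|\le r$ lies within the Bernstein ellipse of $[0,r]$ with parameter $3+2\sqrt2<6$. Bernstein's inequality and Cauchy's estimate then give \eqref{bern}.

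Fix $\beta\ge1$ with $\delta\beta\ge2L\cdot12^{2L}$, and let $\eps$ be small. Consider first a truncation with $N>\beta/\eps$. By Lemma~\ref{late} there is an $n$ with $N/(2L)\le n<N$ and $\|F_n\|\ge(\delta n)^n$. By \eqref{bern},
\[
 \sup_{0<\omega\le\eps}\|F^{[N]}\|\ge6^{-N}(\delta n\eps)^n\ge6^{-N}\bigl(12^{2L}\bigr)^{N/(2L)}=2^N .
\]
Since $F$ is bounded, the error of such a truncation exceeds $1$.

The truncations with $N\le\beta/\eps$ and the functions in (d) are all power series $G=\sum G_n\omega^n$ with
\[
 \|G_n\|\le(e/\eps)^n\qquad\text{for }n\ge N_0:=\lceil\beta/\eps\rceil .
\]
For (d) this is Cauchy's estimate. Let $\eta=\sup_{0<\omega<\eps}\|F-G\|$. Choose $n$ with $N_0\le n\le LN_0$ and $\|F_n\|\ge(\delta n)^n$. Since $\|G_n\|\le(en/\beta)^n$ and $\delta\beta\ge2e$, we have $\|F_n-G_n\|\ge\frac12(\delta n)^n$.

Put $m=2LN_0$ and $r=\tau/N_0$, with a constant $\tau\le\min(1/\delta,1/(2e))$ still to be chosen. Then $r\le\tau\eps$. For $0<\omega\le r$,
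\[
 \|F-F^{[m]}\|\le C(2KL\tau)^m,\qquad\|G-G^{[m]}\|\le2(e\tau)^m .
\]
We apply \eqref{bern} to $W=F^{[m]}-G^{[m]}$. Using $nr\ge\tau$ and $n\le m/2$, we obtain
\[
 \tfrac12(\delta\tau)^{m/2}\le6^m\bigl[\eta+C(2KL\tau)^m+2(e\tau)^m\bigr].
\]
The left side contains $\tau^{m/2}$, whereas the last two terms contain $\tau^m$. For a sufficiently small fixed $\tau$, these two terms therefore contribute at most half of the left side. Hence
\[
 \eta\ge\tfrac14(\delta\tau/36)^{LN_0}\ge e^{-C/\eps}.\qedhere
\]
\end{proof}

\section{Conclusions}

For the driven leaky integrate-and-fire model with a non-constant trigonometric polynomial as stimulus, non-adiabatic corrections to the exact frozen rate reduce the error to an exponentially small function of the inverse frequency. In the uniform sense of Theorem~\ref{main}, they can do no more. This is so at every noise strength and every non-zero amplitude, and hence also for the high barriers considered in \cite{STH}. For sinusoidal driving, averaging over a period removes all odd orders, but the remaining series still diverges for almost all amplitudes and noise strengths.

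A rearrangement of the series does not help as long as the result is holomorphic and bounded by $e^{1/\eps}$ in the disc $|\omega|<\eps$. A scheme that passes the lower bound must violate this condition, for instance through singularities close to $\omega=0$. Borel or Pad\'e resummations and direct numerical solutions are thus not excluded.

Finally, the two-constants theorem gives the order $1/\eps$ of the exponent but not its coefficient. The branch points of Lemma~\ref{branch} have arguments tending to $\pi/4$. For $f=A\cos\theta$ with $0<A<1$, the phases with $\arg B(\theta)=\pi/4$ come as close as $\frac12\operatorname{arcosh}(A^{-2})$ to the real axis. This number is a natural candidate for the weak-noise limit of the coefficient for the instantaneous rate over a full period, but we have not proved this.

\begin{thebibliography}{99}
\bibitem{STH} M. Schindler, P. Talkner, P. H\"anggi, Escape rates in periodically driven Markov processes, Physica A 351 (2005) 40; arXiv:physics/0601045.
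\bibitem{T99} P. Talkner, Stochastic resonance in the semiadiabatic limit, New J. Phys. 1 (1999) 4.
\bibitem{TL} P. Talkner, J. {\L}uczka, Rate description of Fokker--Planck processes with time-dependent parameters, Phys. Rev. E 69 (2004) 046109.
\bibitem{LRH} J. Lehmann, P. Reimann, P. H\"anggi, Surmounting oscillating barriers, Phys. Rev. Lett. 84 (2000) 1639.
\bibitem{Schw} T. Schwalger, Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach, arXiv:2109.07416.
\bibitem{Nenciu} G. Nenciu, Linear adiabatic theory. Exponential estimates, Commun. Math. Phys. 152 (1993) 479.
\bibitem{Joye07} A. Joye, General adiabatic evolution with a gap condition, Commun. Math. Phys. 275 (2007) 139; arXiv:math-ph/0608059.
\bibitem{Berry} M. V. Berry, Histories of adiabatic quantum transitions, Proc. R. Soc. Lond. A 429 (1990) 61.
\bibitem{HJ} G. A. Hagedorn, A. Joye, Time development of exponentially small non-adiabatic transitions, Commun. Math. Phys. 250 (2004) 393.
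\bibitem{BT} V. Betz, S. Teufel, Precise coupling terms in adiabatic quantum evolution: the generic case, Commun. Math. Phys. 260 (2005) 481; arXiv:math-ph/0411083.
\bibitem{JKP} A. Joye, H. Kunz, C.-E. Pfister, Exponential decay and geometric aspect of transition probabilities in the adiabatic limit, Ann. Phys. 208 (1991) 299.
\bibitem{Joye97} A. Joye, Exponential asymptotics in a singular limit for $n$-level scattering systems, SIAM J. Math. Anal. 28 (1997) 669.
\bibitem{Bha} A. Bhattacharjee, Divergence without transition in adiabatic theory: exact cancellation in reflectionless potentials, arXiv:2607.10475.
\bibitem{HP} J.-T. Hwang, P. Pechukas, The adiabatic theorem in the complex plane and the semiclassical calculation of nonadiabatic transition amplitudes, J. Chem. Phys. 67 (1977) 4640.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.
\bibitem{CRSS} M. Canalis-Durand, J.-P. Ramis, R. Sch\"afke, Y. Sibuya, Gevrey solutions of singularly perturbed differential equations, J. Reine Angew. Math. 518 (2000) 95.
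\bibitem{WW} E. T. Whittaker, G. N. Watson, A Course of Modern Analysis, 4th ed., Cambridge University Press, 1927.
\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem{Temam} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.
\bibitem{Simon} B. Simon, Trace Ideals and Their Applications, 2nd ed., American Mathematical Society, 2005.
\bibitem{Sokal} A. D. Sokal, An improvement of Watson's theorem on Borel summability, J. Math. Phys. 21 (1980) 261.
\end{thebibliography}

\end{document}
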